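# Inferring the Welfare of Empirical Success Rules under Budget Constraints: Minimax Rates with Many Covariate Cells

Claude

*Autonomous unpublished manuscript*

**Abstract**

A planner ranks $K$ covariate cells by their estimated treatment effects and treats the top fraction $c$, with $c\in(0,1)$ fixed. This paper determines how accurately the expected welfare of that rule can be estimated from the experiment used to build it. The experiment has $n$ units, treatment is assigned by a fair coin, and outcomes are bounded but otherwise unrestricted. If the budget is imposed in the population, the minimax mean absolute error has exact order $\min\{1,\,K^{1/6}n^{-1/2}+K/n\}$. If it is imposed in the sample, the order is $\min\{1,\sqrt{K/n}\}$, and the naive in-sample estimator is rate optimal. In both cases uniform root-$n$ inference fails as soon as $K$ grows, and uniform consistency fails when $K$ is proportional to $n$. The budget constraint causes these failures. Without it, expected welfare can be estimated at the rate $(\log n)^2/\sqrt n$, however many cells there are. We attain the same rate for the realized welfare of the constrained rules, simultaneously over all budgets.

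## 1 Introduction

Social programs can rarely afford to serve everyone, and experiments are increasingly used to decide who is served first. A common procedure divides the population into cells, estimates the treatment effect in each, and works down the ranking until the money runs out. The planner would then like to know what this procedure is worth.

Bhattacharya and Dupas (2008, revised 2011; BD hereafter) make the expected welfare $\rho_n$ of such a rule their object of inference. They obtain root-$n$ confidence intervals when the conditional treatment effect is smooth and has a smooth density. They also suggest cell averages for discrete regressors with infinitely many values, and recommend leave-one-out cross-validation when covariates are rich relative to the sample. Their budget is imposed in the sample, as an approximation to the population budget.

We ask how far inference on $\rho_n$ extends when cell averages are used and the regularity conditions are dropped. For bounded outcomes, a fixed budget and $K\le n$ cells, the minimax errors are as follows.

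| Budget constraint | Expected welfare $\rho_n$ | Realized welfare |
|---|---|---|
| None | $n^{-1/2}$ up to logarithms | $n^{-1/2}$ up to logarithms |
| In the population | $K^{1/6}n^{-1/2}+K/n$ | $n^{-1/2}$ up to logarithms |
| In the sample | $K^{1/2}n^{-1/2}$ | $n^{-1/2}$ up to logarithms |

The two entries that depend on $K$ are sharp up to constants. At $K=n^{3/5}$, the exponents for $\rho_n$ are $1/2$, $2/5$ and $1/5$. These are worst-case results, so they do not contradict BD's theorem for a fixed smooth distribution. They mark the limit of its extensions.

The rules we study go back to Manski (2004). Luedtke and van der Laan (2016) develop root-$n$ inference on the optimal constrained value under regularity conditions. Closer to us is work on correcting in-sample optimism when there are many noisy estimates. Gupta and Rusmevichientong (2021) and Gupta, Huang and Rusmevichientong (2024) allow budget-type constraints. For approximately Gaussian estimates, the latter evaluate realized performance with an error of order $K^{-1/4}$ per unit, up to logarithms. Chen, Lei, Sudijono, Sun and Xie (2026) obtain a nearly parametric minimax rate for threshold rules in the Gaussian sequence model, and give extensions to Poisson and approximately Gaussian data. Without distributional assumptions, the classical benchmark is leave-one-out evaluation of the histogram classifier, whose worst-case root mean squared error is of order $n^{-1/4}$ (Devroye, Györfi and Lugosi 1996, chapter 24). Nachum, Urbanke and Weinberger (2025) give related limits for cross-validation.

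Our nearly parametric bound needs neither normality nor large cells. The two budget-dependent rates are, to our knowledge, new. The distinction between expected and realized performance is familiar from Bates, Hastie and Tibshirani (2024). Luo and Barber (2024) show that expected performance is hard to test for black-box algorithms. Our lower bounds concern a known, elementary rule and apply to every estimator.

Sections 2 and 3 describe the model and the rules. Section 4 defines the estimators, section 5 states the results and section 6 concludes. Proofs are in the appendix.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function. The relation $x\lesssim y$ means $x\le Cy$ with $C$ depending at most on $c$, and $x\asymp y$ means that this holds in both directions.

## 2 Set-up

**The experiment:** We observe $n\ge2$ independent copies of $(X,D,Y)$, where $Y=DY_1+(1-D)Y_0$. The potential outcomes lie in $[0,1]$, and $D$ is a fair coin independent of $(X,Y_0,Y_1)$. The covariate is discrete, with
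$$p_j:=\Pr(X=j)>0,\qquad \beta_j:=E(Y_1-Y_0\mid X=j).$$
Let $\mathcal P_K$ be the set of all such distributions with at most $K$ cells.

**Welfare:** An assignment $\pi$ treats a member of cell $j$ with probability $\pi_j$. Its welfare is
$$W(\pi):=EY_0+\sum_jp_j\beta_j\pi_j .$$

## 3 Sample-based rules

Let $N_{dj}$ and $\bar Y_{dj}$ be the number of observations and the mean outcome in arm $d$ of cell $j$. An empty mean is set to zero. Define
$$\hat\beta_j:=\bar Y_{1j}-\bar Y_{0j},\qquad \hat p_j:=(N_{0j}+N_{1j})/n,\qquad a_j(t):=1(\hat\beta_j>t).$$
Given cell weights $q_j$, put
$$\hat\gamma:=\max\Big\{t:\sum_jq_j1(\hat\beta_j\ge t)\ge c\Big\}.$$
The conditional empirical success rule $\hat\pi$ treats cells with $\hat\beta_j>\hat\gamma$ and excludes cells with $\hat\beta_j<\hat\gamma$. Tied cells receive the common probability that makes $\sum_jq_j\hat\pi_j=c$. Subject to this constraint, $\hat\pi$ maximizes $\sum_jq_j\hat\beta_j\pi_j$. We call the maximum $V$.

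The *population-budget* rule takes $q=p$ and the *sample-budget* rule takes $q=\hat p$. Both appear in section 3 of BD. The *unconstrained* rule is $\hat\pi=a(0)$.

For each rule, $W(\hat\pi)$ is the *realized welfare* and $\rho_n:=EW(\hat\pi)$ is the *expected welfare*. We study
$$R(n,K):=\inf_{\hat\rho}\sup_{P\in\mathcal P_K}E_P|\hat\rho-\rho_n(P)|.$$
Estimators may be randomized and may use $p$. Our upper bounds use $p$ only when the rule itself does.

## 4 Estimation

**Naive estimator:** This is $\hat\mu_0+V$, where $\hat\mu_0:=\frac2n\sum_i(1-D_i)Y_i$.

**Kernel correction:** Let $\hat\sigma_{dj}^2$ be the sample variance in arm $d$ of cell $j$, with divisor $N_{dj}$ and equal to zero for an empty arm. Put $\hat\sigma_j^2:=\sum_d\hat\sigma_{dj}^2/(N_{dj}\vee1)$ and $h:=K^{-1/6}$. For the population-budget rule define
$$\hat\rho:=\hat\mu_0+V-\hat O(\hat\gamma),\qquad \hat O(t):=\frac1{h^2}\sum_jp_j\big(h\hat\sigma_j-|\hat\beta_j-t|\big)_+ .\tag{1}$$
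This is a Stein-type correction, of the kind used in the Gaussian literature cited above.

**Extrapolated cross-validation:** Small cells need a correction that does not rely on normality. Let $L:=\lceil8\log n\rceil$, and for $l=1,\dots,L$ let
$$\kappa_l:=\prod_{k\le L,\,k\ne l}\frac{k^2}{k^2-l^2}=\frac{2(-1)^{l-1}(L!)^2}{(L-l)!\,(L+l)!}.$$
These are the Lagrange weights for extrapolating to $0$ from the nodes $l^2/L^2$. Note that $|\kappa_l|\le2$.

Split each arm of each cell into two halves by independent fair coins. Take an observation $i$ in arm $d$ of cell $j$. Call its half $H$ and the other half of that arm $H'$. For each observation $k$ in the arm put
$$w_k:=\begin{cases}Y_k-\bar Y_{0j}-t,&d=1,\\ \bar Y_{1j}-Y_k-t,&d=0,\end{cases}\qquad S:=\sum_{k\in H\cup H'}w_k .$$
With $f(z):=1(z>0)$ we then have $a_j(t)=f(S)$. Define
$$\tilde f(z):=\sum_{l=1}^L\kappa_l\,{\Pr}^*(z+U_l>0),\qquad U_l:=\sum_{k\in H'}\zeta_{kl}w_k .$$
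The $\zeta_{kl}$ are independent, each being the difference of two independent Poisson variables with mean $l^2/(2L^2)$. The probability $\Pr^*$ is over the $\zeta_{kl}$ only.

If $|H'|>L^2$, set
$$\tilde a_i(t):=f(S)-\tilde f(S)+\tilde f(S-w_i).$$
Otherwise let $\tilde a_i(t)$ be $a_j(t)$ recomputed without observation $i$. The estimates of welfare and of the treated share, each truncated to $[0,1]$, are
$$\hat W(t):=\frac2n\sum_iY_i\big\{D_i\tilde a_i(t)+(1-D_i)(1-\tilde a_i(t))\big\},\qquad \hat C(t):=\frac1n\sum_i\tilde a_i(t).\tag{2}$$

Taking $\tilde f=f$ would give ordinary leave-one-out cross-validation. The idea of adding noise and extrapolating it away comes from Cook and Stefanski (1994). The halves are used only for evaluation; the rule is fitted on the whole sample.

Let $\mathcal T:=\{\hat\beta_j:j\ge1\}\cup\{0,-2\}$, which is a finite set. Each rule of section 3 is a convex combination of $a(t)$ at two adjacent points of $\mathcal T$. We evaluate it by the same combination of (2).

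## 5 Minimax theory

### 5.1 Expected welfare

**Theorem 1** *Fix $c\in(0,1)$. In the model of section 2, the population-budget rule satisfies, for all $n\ge2$ and $K\ge1$,*
$$R(n,K)\asymp\min\Big\{1,\ \frac{K^{1/6}}{\sqrt n}+\frac Kn\Big\}.$$
*The lower bound holds even for binary outcomes. The rate is attained by (1) when $K\le n^{3/7}$ and by (2) otherwise.*

**Proof.** Appendix. ■

To see where the exponent $1/6$ comes from, let one cell of mass $p_0$ compete with $K$ small cells. The marginal small cells look better than they are by about $\sqrt{K/n}$. If the larger cell is treated, it displaces a mass $p_0$ of them, and welfare rises by $p_0\sqrt{K/n}$.

The estimates of the displaced cells also span a range of about $p_0\sqrt{K/n}$. So the displacement is a matter of chance when the larger cell's standard error, $(np_0)^{-1/2}$, is of that size. This happens at $p_0=K^{-1/3}$. Expected welfare then depends on the probability of the displacement, which one sample cannot reveal. The main work in the upper bound is to show that no configuration does worse, apart from a term $K/n$ due to discreteness.

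**Theorem 2** *Fix $c\in(0,1)$. In the model of section 2, the sample-budget rule satisfies, for all $n\ge2$ and $K\ge1$,*
$$R(n,K)\asymp\min\big\{1,\sqrt{K/n}\big\}.$$
*The rate is attained by the naive estimator.*

**Proof.** Appendix. ■

The extra difficulty is overspending. The ranking may favor cells that are under-represented in the sample, and whether this matters can again hinge on one close comparison. This construction uses non-binary outcomes.

**Confidence intervals:** At any fixed coverage level in $(1/2,1)$, the same rates give the smallest worst-case expected length of an interval for $\rho_n$ that is valid over $\mathcal P_K$. This follows from Markov's inequality and lemma 6 in the appendix.

### 5.2 Realized welfare

**Theorem 3** *In the model of section 2, let $X$ have any finite or countable support, and put $r_n:=C(\log n)^2/\sqrt n$ for a suitable absolute constant $C$.*

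*(i) With probability at least $1-1/n$, for all $t\in\mathcal T$,*
$$|\hat W(t)-W(a(t))|\le r_n,\qquad \Big|\hat C(t)-\sum_jp_ja_j(t)\Big|\le r_n .$$
*On this event the realized welfare and treated share of both constrained rules are estimated to within $r_n$, for every budget $c$.*

*(ii) For the unconstrained rule, $E|\hat W(0)-\rho_n|\le r_n$.*

**Proof.** Appendix. ■

These welfare bounds are optimal up to the logarithm. When $Y_0=Y_1$, every rule has welfare $EY_0$, which cannot be estimated faster than $n^{-1/2}$.

**The dual problem:** BD also ask for the smallest budget that achieves a target welfare. Suppose the planner takes the smallest budget whose estimated welfare exceeds the target by at least $r_n$, if there is one. On the event in (i), the fitted rule meets the target. The chosen budget is no larger than any budget at which the fitted ranking truly exceeds the target by $2r_n$.

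## 6 Conclusion

With bounded outcomes and cell averages, a budget constraint changes what an experiment reveals about a treatment rule. Expected welfare becomes polynomially harder to estimate as cells multiply, and the rate depends on whether the budget is imposed in the sample or in the population. The welfare of the rule actually fitted remains estimable at nearly the parametric rate. It is therefore the more attainable target when covariates are rich.

We have not determined the best power of the logarithm in theorem 3. Rules based on kernel regression are also left for future work.

## References

[1] Bates, S., T. Hastie and R. Tibshirani (2024): "Cross-validation: what does it estimate and how well does it do it?" *Journal of the American Statistical Association* 119.

[2] Bhattacharya, D. and P. Dupas (2008, revised 2011): "Inferring welfare maximizing treatment assignment under budget constraints," NBER Working Paper 14447.

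[3] Boucheron, S., G. Lugosi and P. Massart (2013): *Concentration Inequalities*, Oxford University Press.

[4] Chen, J., L. Lei, T. Sudijono, L. Sun and T. Xie (2026): "Compound selection decisions: an almost SURE approach," arXiv:2511.11862.

[5] Cook, J. and L. Stefanski (1994): "Simulation-extrapolation estimation in parametric measurement error models," *Journal of the American Statistical Association* 89.

[6] Devroye, L., L. Györfi and G. Lugosi (1996): *A Probabilistic Theory of Pattern Recognition*, Springer.

[7] Gupta, V., M. Huang and P. Rusmevichientong (2024): "Debiasing in-sample policy performance for small-data, large-scale optimization," *Operations Research* 72; arXiv:2107.12438.

[8] Gupta, V. and P. Rusmevichientong (2021): "Small-data, large-scale linear optimization with uncertain objectives," *Management Science* 67.

[9] Last, G. and M. Penrose (2017): *Lectures on the Poisson Process*, Cambridge University Press.

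[10] Luedtke, A. and M. van der Laan (2016): "Optimal individualized treatments in resource-limited settings," *International Journal of Biostatistics* 12.

[11] Luo, Y. and R. F. Barber (2024): "The limits of assumption-free tests for algorithm performance," arXiv preprint.

[12] Manski, C. (2004): "Statistical treatment rules for heterogeneous populations," *Econometrica* 72.

[13] Muroga, S., I. Toda and S. Takasu (1961): "Theory of majority decision elements," *Journal of the Franklin Institute* 271.

[14] Nachum, I., R. Urbanke and T. Weinberger (2025): "The structure of cross-validation error: stability, covariance, and minimax limits," arXiv:2511.03554.

[15] Petrov, V. (1995): *Limit Theorems of Probability Theory*, Oxford University Press.

## 7 Appendix

We use four classical results. See [3] for the first, [15] for the next two and [9] for the last.

**Efron–Stein.** If $G$ is a function of independent observations and $G_i$ does not involve the $i$th, then $\operatorname{Var}G\le\sum_iE(G-G_i)^2$.

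**Nonuniform Berry–Esseen.** Let $\xi$ be a sum of independent centered variables, each bounded by $b$ in absolute value, with total variance $\sigma^2>0$. Then
$$|\Pr(\xi\le u)-\Phi(u/\sigma)|\lesssim b\sigma^2/(\sigma+|u|)^3 .\tag{3}$$

**Kolmogorov–Rogozin.** Let $Q(U;x):=\sup_z\Pr(z\le U\le z+x)$. For independent summands and $x>0$,
$$Q\Big(\sum_kU_k;x\Big)\lesssim\Big\{\sum_k\big(1-Q(U_k;x/2)\big)\Big\}^{-1/2}.$$

**Mecke.** Let $H$ consist of a Poisson($\lambda$) number of independent copies of $Y$. Then $E\sum_{y\in H}\psi(y,H\setminus y)=\lambda E\psi(Y,H)$ for bounded $\psi$, where $Y$ is independent of $H$.

### 7.1 Upper bound in theorem 1

Write $\varepsilon:=K^{1/6}n^{-1/2}+K/n$ and $\xi_j:=\hat\beta_j-\beta_j$. Let $E_{\mathcal D}$ denote expectation given all the $(X_i,D_i)$; under it the cells are independent. With $\sigma_{dj}^2:=\operatorname{Var}(Y_d\mid X=j)$, put
$$\sigma_j^2:=\sum_d\frac{\sigma_{dj}^2}{N_{dj}\vee1},\qquad b_j:=\frac1{\min(N_{0j},N_{1j})\vee1}.$$
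Each of $\sigma_j^2$, $\hat\sigma_j^2$ and $E_{\mathcal D}\xi_j^2$ is $\lesssim b_j$. The usual inverse moment bounds for the binomial give $Eb_j^r\lesssim(np_j)^{-r}$ for $r=1,2$. Hence
$$E\sum_jp_j^2b_j\lesssim\frac1n,\quad E\sum_jp_jb_j\lesssim\frac Kn,\quad E\sum_jp_j\sqrt{b_j}\lesssim\sqrt{\frac Kn},\quad E\sum_jp_j^2b_j^2\lesssim\frac K{n^2}.\tag{4}$$

**Lemma 1** *Drop the index $j$. Let $Z$ be an independent standard normal and $I$ any interval.*

*(i) $|E_{\mathcal D}v(\xi)-E_{\mathcal D}v(\sigma Z)|\lesssim b$ if $v$ is 1-Lipschitz, or $v(u)=u1(u\in I)$, or $v(u)=|u|1(u\in I)$.*

*(ii) $\sigma\Pr_{\mathcal D}(\xi\in I)\lesssim|I|+b$.*

*(iii) $E_{\mathcal D}|\hat\sigma-\sigma|\lesssim b$.*

*(iv) $E|\sigma-\bar\sigma|\lesssim1/(np)$ for a nonrandom $\bar\sigma$.*

**Proof.** Parts (i)–(iii) are trivial if an arm is empty, since then $b=1$, or if $\sigma=0$. Otherwise (3) applies. Its right side has integral $O(b)$, and is $O(b)$ after multiplication by $|u|$ or by $\sigma$. This gives (ii) directly and (i) after integration by parts.

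For (iii), boundedness of the outcomes gives $E_{\mathcal D}|\hat\sigma_d^2-\sigma_d^2|\lesssim\sigma_dN_d^{-1/2}$. So $E_{\mathcal D}|\hat\sigma_d-\sigma_d|\lesssim N_d^{-1/2}$. Now use $|\hat\sigma-\sigma|\le\sum_d|\hat\sigma_d-\sigma_d|N_d^{-1/2}$.

For (iv), define $\bar\sigma$ by replacing each $N_d$ with its mean $\lambda=np/2$. Then
$$|\sigma-\bar\sigma|\le\sum_d\frac{|N_d-\lambda|}{\lambda\sqrt{N_d\vee1}},$$
and Cauchy–Schwarz completes the proof. ■

Define the optimism of the threshold rule and its Gaussian approximation by
$$O(t):=\sum_jp_j\xi_ja_j(t),\qquad O^*(t):=\sum_jp_j\sigma_j\,\phi\Big(\frac{t-\beta_j}{\sigma_j}\Big).$$
Terms of $O^*$ with $\sigma_j=0$ are zero.

**Lemma 2** *Both $E\sup_t|O(t)-O^*(t)|$ and $E\sup_t|O(t)-EO(t)|$ are $\lesssim n^{-1/2}+K/n$.*

**Proof.** For independent, bounded, right-continuous monotone random functions $F_j$,
$$E\sup_t\Big|\sum_j\{F_j(t)-EF_j(t)\}\Big|\lesssim\Big(\sum_jE\sup_tF_j(t)^2\Big)^{1/2}.\tag{5}$$
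To see this, symmetrize and condition on the $F_j$. Each is a constant plus a multiple of a mixture of functions $1(u>t)$, so Jensen's inequality reduces the claim to one such function for each $j$. The supremum is then a maximum of partial sums with independent signs, and Doob's inequality applies.

Apply (5) under $E_{\mathcal D}$ and use (4) to get $E\sup_t|O-E_{\mathcal D}O|\lesssim n^{-1/2}$. By lemma 1(i), $\sup_t|E_{\mathcal D}O-O^*|\lesssim\sum_jp_jb_j$. This proves the first claim.

The map $\sigma\mapsto\sigma\phi(u/\sigma)$ is 1-Lipschitz. By lemma 1(iv), the expected uniform distance from $O^*$ to a nonrandom function is therefore $\lesssim K/n$. The second claim follows by Jensen's inequality. ■

Let $\mu(I):=\sum_jp_j\Pr(\hat\beta_j\in I)$. Choose $t_0\in[-1,1]$ with $\mu((t_0,\infty))\le c\le\mu([t_0,\infty))$. The next lemma says that $\hat\gamma$ can move far from $t_0$ only across a region of little mass.

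**Lemma 3** *Let $0<y\le s-t_0$ and $\alpha:=\Pr(\hat\gamma\ge s)>0$. Then*
$$\mu((t_0,s-y])\lesssim\frac1\alpha\Big(\frac1{ny^2}+\frac{\sqrt K}{ny^{5/4}}\Big).$$
*The mirror-image bound holds to the left of $t_0$, with $\alpha=\Pr(\hat\gamma\le s)$.*

**Proof. Step 1.** Note that $y\le2$. Let $g$ equal $0$ below $s-y$, equal $1$ above $s$, and equal $\sin^2\{\pi(u-s+y)/(2y)\}$ in between. Put
$$k(u):=(1-g(u))1(u>t_0),\qquad m:=\int k\,d\mu,\qquad G:=\sum_jp_jg(\hat\beta_j).$$
Then $m\ge\mu((t_0,s-y])$ and $EG+m=\mu((t_0,\infty))\le c$. On the event $\hat\gamma\ge s$ we have $G\ge c$. Chebyshev's inequality gives
$$\alpha m^2\le\operatorname{Var}G.\tag{6}$$

**Step 2.** For all $u$ and $\Delta$,
$$|g(u-\Delta)-g(u)|^2\lesssim\frac{\Delta^2}{y^2}k(u)+\Big|\frac\Delta y\Big|^{5/2}1\big\{\operatorname{dist}(u,\{s-y,s\})\le|\Delta|\big\}.\tag{7}$$
Indeed, $g'^2\lesssim k/y^2$, and $g'$ is Lipschitz with constant $\lesssim y^{-2}$. So the left side is $\lesssim(\Delta/y)^2k(u)+\min(1,|\Delta/y|^4)$, which suffices when the indicator is one.

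When the indicator is zero, either the left side vanishes or $s-y<u<s-|\Delta|$. In the latter case $k(u)\ge(\Delta/y)^2$, and the fourth power is absorbed by the first term.

**Step 3.** Let $\Delta_i$ be the change in $\hat\beta_j$ when observation $i$, from arm $d$ of cell $j$, is deleted. Then $|\Delta_i|\le1/N_{dj}\le b_j$. If $N_{dj}\ge2$, also $|\Delta_i|\le2|Y_i-\bar Y_{dj}|/N_{dj}$. Summing over cell $j$,
$$\sum_i\Delta_i^2\le2b_j,\qquad\sum_i|\Delta_i|^{5/2}\lesssim b_j\hat\sigma_j+b_j^2 .\tag{8}$$
Let $A_j$ be the event that $\hat\beta_j$ is within $b_j$ of $s-y$ or $s$. Lemma 1(ii) and (iii) give $E_{\mathcal D}[\hat\sigma_j1(A_j)]\lesssim b_j$. By Efron–Stein, (7) and (8),
$$\operatorname{Var}G\lesssim y^{-2}\sum_jp_j^2E[b_jk(\hat\beta_j)]+y^{-5/2}\sum_jp_j^2Eb_j^2 .$$
We have $b_j\le4/(np_j)$ except with probability at most $2e^{-np_j/16}\lesssim(np_j)^{-2}$. Therefore
$$\operatorname{Var}G\lesssim\frac m{ny^2}+\frac K{n^2y^{5/2}}.$$
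Combine this with (6) and solve for $m$.

For the mirror image, use $\mu((-\infty,t_0))\le1-c$, and note that $\hat\gamma\le s$ implies $\sum_jp_j1(\hat\beta_j\le s)\ge1-c$. ■

**Lemma 4** *For the population-budget rule, $E|W(\hat\pi)-\rho_n|\lesssim\varepsilon$.*

**Proof. Step 1.** Define the measure $\Lambda(I):=\sum_jp_jE[|\xi_j|1(\hat\beta_j\in I)]$. By lemma 1(i) and (4), $\Lambda(I)\lesssim|I|+K/n$ for every interval $I$. We claim that, for $s\ge t_0$ with $\alpha=\alpha(s):=\Pr(\hat\gamma\ge s)>0$,
$$\Lambda([t_0,s])\lesssim\varepsilon\,\alpha^{-2/3}.\tag{9}$$
The point $t_0$ and the interval $(s-\varepsilon,s]$ contribute $\lesssim\varepsilon$. It remains to treat $J:=(t_0,s-\varepsilon]$.

Put $A:=n^{-1}\varepsilon^{-3/4}+\sqrt K/n$. Lemma 3 gives $\mu((t_0,s-y])\lesssim Ay^{-5/4}/\alpha$ for $y\ge\varepsilon$. Integrating this tail bound,
$$\int_J(s-u)\,d\mu(u)\lesssim A\varepsilon^{-1/4}/\alpha .$$
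For any $B>0$, the part of $\Lambda(J)$ on which $|\xi_j|\le B(s-\hat\beta_j)$ is thus $\lesssim BA\varepsilon^{-1/4}/\alpha$.

For the other part, the set $\{u\in J:|u-\beta_j|>B(s-u)\}$ consists of at most two intervals. By lemma 1(i) and the bound $|z|\phi(z)\lesssim z^{-2}$, this part is at most a constant times
$$E\sum_jp_j\Big\{b_j+\int_J\frac{\sigma_j^2\,du}{B^2(s-u)^2}\Big\}\lesssim\frac Kn+\frac K{nB^2\varepsilon}.$$
Taking $B=\alpha^{1/3}\sqrt{K/n}\,/\varepsilon$ gives
$$\Lambda(J)\lesssim\alpha^{-2/3}\big\{\varepsilon+K^{1/2}n^{-3/2}\varepsilon^{-2}+Kn^{-3/2}\varepsilon^{-5/4}\big\}.$$
Now $K^{1/2}n^{-3/2}\le\varepsilon^3$ and
$$Kn^{-3/2}=(K^{1/6}n^{-1/2})^{3/2}(K/n)^{3/4}\le\varepsilon^{9/4}.$$
This proves (9).

**Step 2.** Since $\Pr(\alpha(\hat\gamma)\le x)\le x$, we have $E\alpha(\hat\gamma)^{-2/3}\le3$. Let $\hat I$ be the closed interval between $t_0$ and $\hat\gamma$. By (9) and its mirror image, $E\Lambda(\hat I)\lesssim\varepsilon$.

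**Step 3.** Write
$$W(\hat\pi)=EY_0+V-\sum_jp_j\xi_j\hat\pi_j .\tag{10}$$
The last sum is a convex combination of $O(\hat\gamma)$ and $O(\hat\gamma-)$. It differs from the constant $EO(t_0)$ by at most $\sup_t|O-EO|+\Lambda(\hat I)$, whose mean is $\lesssim\varepsilon$.

Deleting observation $i$ from cell $j$ changes $V$ by at most $p_j|\Delta_i|$. So $\operatorname{Var}V\lesssim1/n$ by Efron–Stein, (8) and (4). Thus $W(\hat\pi)$ is at mean distance $\lesssim\varepsilon$ from a constant, and hence from its own mean. ■

**Theorem 1 (upper bound):** By lemma 4 it suffices to estimate $W(\hat\pi)$ with mean error $\lesssim\varepsilon$. If $K>n^{3/7}$, then $r_n\lesssim\varepsilon$ and theorem 3(i) applies. Truncation also bounds the error by one.

Let $K\le n^{3/7}$. Each term of $\hat O$ is a difference of two monotone functions bounded by $p_j\hat\sigma_j/h$. By (5) and (4), $E\sup_t|\hat O-E_{\mathcal D}\hat O|\lesssim1/(h\sqrt n)$. Next, for fixed $\sigma>0$,
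$$h^{-2}E\big(h\sigma-|\sigma Z-u|\big)_+=\sigma\int(1-|x|)_+\,\phi(u/\sigma+hx)\,dx ,$$
which differs from $\sigma\phi(u/\sigma)$ by $\lesssim\sigma h^2$. Lemma 1(i) and (iii) therefore give
$$\sup_t|E_{\mathcal D}\hat O-O^*|\lesssim\sum_jp_j\big(h^{-2}b_j+h^2\sqrt{b_j}\big).$$
With lemma 2 and (4),
$$E\sup_t|\hat O-O|\lesssim K^{1/6}n^{-1/2}+K^{4/3}/n\lesssim\varepsilon .$$
Since $\hat O$ is continuous, the same bound holds with $O(t-)$ in place of $O(t)$. Compare (1) with (10) and use $E|\hat\mu_0-EY_0|\lesssim n^{-1/2}$. ■

### 7.2 Proof of theorem 3

We may assume that $n$ is large. The first task is to bound the extrapolation bias for an arbitrary outcome distribution.

**Lemma 5** *Let $(w_k)_{k\in H}$ and $(w_k)_{k\in H'}$ be independent Poisson processes on $\mathbb R$ with a common intensity of total mass $\lambda\le n$. For every real $z$,*
$$\big|E\big[1(|H'|>L^2)\,(f-\tilde f)(z+S)\big]\big|\lesssim n^{-2}.$$

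**Proof. Step 1.** The Lagrange remainder formula, applied to $s\mapsto e^{-sx}$, gives for $x\ge0$
$$\Big|1-\sum_l\kappa_le^{-xl^2/L^2}\Big|\le\frac{x^L}{L!}\Big(\frac{L!}{L^L}\Big)^2\le e^{x/2}\,2^L\Big(\frac{L!}{L^L}\Big)^2\lesssim e^{x/2-L}.$$
Fix a frequency $u$. Put $\hat A:=\sum_{k\in H'}(1-\cos uw_k)$ and $A:=E\hat A$.

Given $H'$, the characteristic function of $U_l$ at $u$ is $e^{-\hat Al^2/L^2}$. That of $\sum_{k\in H}w_k$ has modulus $e^{-A}$. Since $e^{x/2}-1\le x$ on $[0,2]$, the exponential formula for Poisson sums gives $Ee^{\hat A/2}\le e^A$. Hence, for every intensity and every $u$,
$$\Big|E\Big[1(|H'|>L^2)\,e^{\mathrm iuS}\Big(1-\sum_l\kappa_le^{\mathrm iuU_l}\Big)\Big]\Big|\lesssim e^{-L}\le n^{-8}.\tag{11}$$

**Step 2.** Suppose the intensity puts mass $\lambda/M$ on each of $M:=n^5$ labeled points $x_1,\dots,x_M$. Each of $S$ and $S+U_l$ has the form $\langle\nu,x\rangle$ for a random $\nu\in\mathbb Z^M$. The joint law of these vectors and $|H'|$ does not depend on $x$. Also $E\|\nu\|_1\le3n$, so $\Pr(\|\nu\|_1>M)\le3n^{-4}$.

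We replace $(z,x)$ by integers, using the classical argument for threshold functions in [13]. For each integer vector $\nu$ with $\|\nu\|_1\le M$, impose on $(z',x')$ the constraint
$$z'+\langle\nu,x'\rangle\ge1\ \text{ if }z+\langle\nu,x\rangle>0,\qquad z'+\langle\nu,x'\rangle\le0\ \text{ otherwise}.$$
A multiple of $(z,x)$ satisfies this finite system. So it has a solution determined by a nonsingular square subsystem, with any remaining coordinates zero. Clear denominators in Cramer's rule. Hadamard's inequality then gives an integer solution with entries at most $(M+2)^{M+1}$ in absolute value.

Let $T:=(M+2)^{M+2}$. For $\|\nu\|_1\le M$ we now have
$$f(z+\langle\nu,x\rangle)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm iu(z'+\langle\nu,x'\rangle)}\sum_{r=1}^Te^{-\mathrm iur}\,du .$$
For every other integer $\nu$, both sides lie in $\{0,1\}$. The Dirichlet kernel here has $L^1$ norm $\lesssim\log T\lesssim n^5\log n$. Apply (11) to the intensity with points $x'$. The expectation in the lemma is then $\lesssim n^{-3}\log n+Ln^{-4}$ in absolute value.

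**Step 3.** For a general intensity, draw $x_1,\dots,x_M$ independently from its normalization and construct $H,H'$ as in step 2. Unless a label is used twice, the points are independent draws from the desired law. A repetition has probability at most $2\lambda^2/M\le2n^{-3}$. Since $|f-\tilde f|\le2L+1$, the lemma follows. ■

**Theorem 3(i):** We first let the sample size $N$ be Poisson($n$), keeping $n$ in all formulas. All halves of all arms and cells are then independent. Conditioning on $N=n$ multiplies failure probabilities by at most $e\sqrt n$.

Fix an arm $d$, one of the two halves, and $v(y)=y$ or $v(y)=1$. Let $H_j$ be that half in cell $j$. Put $\lambda_j:=np_j/4$ and $\bar v_j:=E(v(Y_d)\mid X=j)$, and define
$$e_j(t):=\sum_{i\in H_j}v(Y_i)\tilde a_i(t)-\lambda_j\bar v_ja_j(t).$$
The errors in (2) are linear combinations of the sums $\sum_je_j(t)/n$ and of $\hat\mu_0-EY_0$. Hoeffding's inequality handles the latter at the fixed sample size. So it suffices to prove, with failure probability $\lesssim n^{-3}$, that
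$$\max_{t\in\mathcal T}\Big|\sum_je_j(t)\Big|\lesssim L^2\sqrt n .\tag{12}$$

**Step 1.** Fix $t$, condition on the other arm and on $H_j'$, and apply Mecke's formula to $H_j$. If $|H_j'|\le L^2$, the conditional mean of $e_j(t)$ is zero. Therefore
$$Ee_j(t)=\lambda_jE\Big[v(Y)1(|H_j'|>L^2)\big\{(f-\tilde f)(S+w)-(f-\tilde f)(S)\big\}\Big],$$
where $Y$ is a fresh outcome and $w$ is formed from it as in section 4. Lemma 5, applied given $Y$ and the other arm, yields $\sum_j|Ee_j(t)|\lesssim1/n$.

**Step 2.** For a large constant $C$, let $\mathcal G$ be the event that $N\le2n$ and that the following hold in every cell.

(a) Each of $|H_j|$, $|H_j'|$ and $\sum_{H_j}v(Y_i)$ is within $C(\sqrt{L\lambda_j}+L)$ of its mean.

(b) Whenever at least $CL$ observations of the arm have outcomes outside some interval, at least a quarter of them belong to $H_j'$.

Then $\Pr(\mathcal G^c)\lesssim n^{-20}$. For (a), use Bernstein's inequality in the at most $n$ cells with $\lambda_j\ge1$. In the other cells use $\Pr(|H_j|\ge r)\le\lambda_j/r!$, and likewise for $H_j'$. For (b), condition on the data. There are $\lesssim N^2$ nonempty sets to consider, and Hoeffding's inequality applies to the coins.

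We now bound $e_j(t)$ on $\mathcal G$, for all $t$ at once. If $|H_j'|\le L^2$, then (a) gives $|H_j|+\lambda_j\lesssim L^2$. So
$$|e_j(t)|\le|H_j|+\lambda_j\lesssim L\,(|H_j|+\lambda_j)^{1/2}.$$

If $|H_j'|>L^2$, then $\lambda_j\gtrsim L^2$ and the arm has $\lesssim\lambda_j$ observations. For $i\in H_j$ let $m_i:=\#\{k\in H_j':|w_k|\ge|w_i|\}$. The integer variable $\zeta_{kl}$ differs from any given value with probability $\gtrsim l^2/L^2$. Kolmogorov–Rogozin thus gives
$$|\tilde f(S)-\tilde f(S-w_i)|\lesssim\sum_{l=1}^L\frac{L}{l\sqrt{1+m_i}}\lesssim\frac{L\log L}{\sqrt{1+m_i}} .$$
The cases $w_i=0$ and $m_i=0$ are trivial.

If $|w_i|$ is the $r$th largest in its arm and $r\ge CL$, then (b) gives $m_i\ge r/4$. So $\sum_i(1+m_i)^{-1/2}\lesssim L+\sqrt{\lambda_j}\lesssim\sqrt{\lambda_j}$. Together with (a), this gives $|e_j(t)|\lesssim\sqrt{\lambda_j}\,L\log L$.

Combining the two cases, on $\mathcal G$ we have
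$$\sum_j\sup_te_j(t)^2\le B^2,\qquad B:=C'\sqrt n\,L\log L .$$
We always have $\sum_j|e_j(t)|\lesssim L(N+n)$, so also $E\sum_je_j(t)^2\lesssim B^2$.

**Step 3.** Fix $t$ and any set of cells. The $e_j(t)$ are independent, and their sum has variance $\lesssim B^2$. Take $x=C''B\sqrt L$ with $C''$ large, and let $\epsilon_j$ be independent signs. Symmetrization and Hoeffding's inequality give
$$\Pr\Big(\Big|\sum_j(e_j-Ee_j)\Big|>x\Big)\le4\Pr\Big(\Big|\sum_j\epsilon_je_j\Big|>\frac x4\Big)\le4\Pr(\mathcal G^c)+8e^{-x^2/(32B^2)}\lesssim n^{-20}.$$
Note that $x\lesssim L^2\sqrt n$. With step 1, this handles $t=0$ and $t=-2$.

Every other point of $\mathcal T$ is $\hat\beta_l$ for a nonempty cell $l$. Condition on that cell and apply the bound to the remaining cells. The omitted term is at most $B$ on $\mathcal G$. The expected number of nonempty cells is at most $n$, so a union bound proves (12). ■

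**Theorem 3(ii):** Work again with a Poisson sample size. At most $n$ cells have $|\beta_j|>C\sqrt{L/(np_j)}$. For large $C$, the Chernoff and Hoeffding inequalities show that $\hat\beta_j$ has the correct sign in all of them, except with probability $\lesssim n^{-3}$.

Over the remaining cells, $\sum_jp_j^2\beta_j^2\lesssim L/n$. By Hoeffding's inequality, $W(a(0))$ is therefore at distance $\lesssim L/\sqrt n$ from a constant, except with probability $\lesssim n^{-3}$. Conditioning on $N=n$ gives $E|W(a(0))-\rho_n|\lesssim L/\sqrt n$. Now apply part (i). ■

### 7.3 Lower bound in theorem 1

**Lemma 6** *Suppose $P_-,P_+\in\mathcal P_K$ differ only in the mean of a Bernoulli outcome in a cell of mass $p_0$. Suppose both means lie in $[1/4,3/4]$ and differ by at most $B/\sqrt{np_0}$. Then $R(n,K)\ge C_B^{-1}|\rho_n(P_+)-\rho_n(P_-)|$. The same bound holds for the worst-case expected length of a confidence interval of level above $1/2$, with $C_B$ also depending on the level.*

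**Proof.** Move between the two means in $J$ equal steps. One step changes $\rho_n$ by at least $1/J$ of the total. The two sample laws at that step have Kullback–Leibler divergence $\lesssim B^2/J^2$. For large $J$, Pinsker's inequality makes their total variation distance as small as we like. Le Cam's two-point bound gives the first claim. A valid interval must contain both values with probability bounded away from zero, which gives the second. ■

One cell with $Y_0=Y_1$ Bernoulli shows that $R(n,K)\gtrsim n^{-1/2}$ for every rule. This covers bounded $K$ and bounded $n$. Also, $R$ is nondecreasing in $K$.

In all remaining constructions $Y_0\equiv0$, and $P_\pm$ differ only in the Bernoulli mean $\beta_0$ of $Y_1$ in a cell labeled $0$.

Two constructions include a cell $*$ with $Y_1\equiv1$, which absorbs part of the budget. Put
$$c':=\min(c,1/4),\qquad p_*:=\frac{c-c'}{1-c'},\qquad\omega:=1-p_*,$$
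so that $c-p_*=c'\omega$. The cell is omitted if $p_*=0$.

**The range $K\le n^{3/5}$, with $K$ large:** Include cell $*$, and give cell $0$ mass $p_0:=K^{-1/3}$. Divide the remaining mass equally among $K-2$ small cells in which $Y_1$ is Bernoulli($1/2$). Each has expected treated count $\lambda\asymp n/K$, and $n/K\ge n^{2/5}\ge K^{2/3}$. Define
$$\sigma:=\frac1{2\sqrt\lambda},\qquad z:=\Phi^{-1}(1-c')>0,\qquad t_*:=\frac12+z\sigma,\qquad\delta:=\frac1{\sqrt{np_0}} .$$
Note that $\delta=K^{1/6}n^{-1/2}\asymp p_0\sigma$.

Let $M(t)$ be the mass of small cells with $\hat\beta_j>t$. Given the counts, its variance is $\lesssim1/K$. Berry–Esseen, averaged over the binomial counts, approximates its conditional mean with mean error $\lesssim\lambda^{-1/2}$. Thus
$$E\Big|M(t)-\omega\Big\{1-\Phi\Big(\frac{t-1/2}\sigma\Big)\Big\}\Big|\lesssim K^{-1/2}+\lambda^{-1/2}+p_0\lesssim p_0 .$$
Take a large constant $B$, and then $K$ large. Since $\delta/\sigma\asymp p_0$, Markov's inequality shows that with probability at least $7/8$,
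$$M(t_*+B\delta)<c'\omega-p_0,\qquad M(t_*-B\delta)>c'\omega .$$
Except with probability $o(n^{-1/2})$, cell $*$ has estimate $1$ and no other cell does, so that $\hat\pi_*=1$. On these events, $\hat\pi_0=1$ if $\hat\beta_0>t_*+B\delta$, and $\hat\pi_0=0$ if $\hat\beta_0<t_*-B\delta$.

Set $\beta_0=t_*\pm B'\delta$ under $P_\pm$. Since $E\xi_0^2\lesssim\delta^2$, a large constant $B'$ gives $E_+\hat\pi_0\ge3/4$ and $E_-\hat\pi_0\le1/4$. The budget identity implies
$$W(\hat\pi)=\tfrac12c+\tfrac12p_*\hat\pi_*+p_0(\beta_0-\tfrac12)\hat\pi_0 .$$
Therefore, for large $K$,
$$\rho_n(P_+)-\rho_n(P_-)\ge p_0\big(\tfrac12z\sigma-2B'\delta\big)-o(n^{-1/2})\gtrsim K^{1/6}n^{-1/2}.$$
Apply lemma 6.

**The range $K>n^{3/5}$, with $n$ large:** Here $K/n$ is the larger term. By monotonicity we may assume $K\le n\min(c,1-c)/2$. Take $K-1$ small cells of mass $1/n$ in which $Y_1$ is Bernoulli($3/4$). Cell $0$ has all the remaining mass, so $\hat\gamma=\hat\beta_0$. Set $\beta_0=1/2\pm B/\sqrt n$. Then
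$$W(\hat\pi)=\frac c2+\frac1{4n}\sum_{j\text{ small}}\hat\pi_j+O(B/\sqrt n).$$

A small cell has exactly two treated observations, one of them a success, with probability bounded away from zero. Hence $\Pr(\hat\beta_j=1/2)\ge a$ for an absolute constant $a>0$. Choose $B$ so that $\hat\beta_0$ lies strictly on the same side of $1/2$ as $\beta_0$ with probability at least $1-a/4$. Then
$$E_-\hat\pi_j\ge\Pr(\hat\beta_j\ge1/2)-a/4,\qquad E_+\hat\pi_j\le\Pr(\hat\beta_j>1/2)+a/4 .$$
It follows that
$$\rho_n(P_-)-\rho_n(P_+)\ge\frac{a(K-1)}{8n}-O(B/\sqrt n)\gtrsim\frac Kn .$$
Lemma 6 completes the proof. ■

### 7.4 Proof of theorem 2

**Upper bound:** Let $\Xi:=\sum_j(p_j|\xi_j|+|\hat p_j-p_j|)$, so that $E\Xi\lesssim\sqrt{K/n}$. Directly, $|EY_0+V-W(\hat\pi)|\le\Xi$. By linear programming duality,
$$V=\min_{|t|\le1}\Big\{ct+\sum_j\hat p_j(\hat\beta_j-t)_+\Big\}.$$
This is within $2\Xi$ of the constant obtained by substituting $p_j$ and $\beta_j$. It follows that $E|\hat\mu_0+V-\rho_n|\lesssim\sqrt{K/n}$. The error is also bounded by a constant.

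**Lower bound:** It suffices to prove a bound with a fixed constant along every sequence on which $K\to\infty$ and $n/K\to\infty$. The bound then holds whenever both $K$ and $n/K$ exceed some constant. Monotonicity in $K$ and the bound $n^{-1/2}$ cover the other cases.

**Step 1.** Include cell $*$. Give cell $0$ mass $\omega/2$ and $\beta_0=1/2\pm B/\sqrt n$. Divide the remaining $\omega/2$ equally among $K-2$ small cells, each with expected treated count $\lambda\asymp n/K$.

Choose $\theta>0$ so that a Poisson($\theta$) variable $k$ satisfies
$$\Pr(k\ge2)+\tfrac12\Pr(k=1)=2c'.$$
In the small cells, let $Y_1=1/2+1/n$ with probability $\theta/\lambda$, and $Y_1=1/2$ otherwise. Define
$$\Gamma:=\sum_{j\text{ small}}(p_j-\hat p_j)\hat\pi_j,\qquad\eta:=\frac{(K-2)\sqrt\lambda}n\asymp\sqrt{\frac Kn}.$$
By Minkowski's inequality, $\sum_{j\text{ small}}|p_j-\hat p_j|$ has $L^2$ norm at most $\sqrt2\,\eta$.

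All effects outside cell $*$ equal $1/2+O(B/\sqrt n)$, and $\hat\pi_*=1$ except with exponentially small probability. The sample budget identity therefore gives
$$\rho_n=\tfrac12(c+p_*)+\tfrac12E\Gamma+O(B/\sqrt n).\tag{13}$$

**Step 2.** Under $P_+$, we have $\hat\beta_0>1/2+1/n$ except with probability $O(B^{-2})+o(1)$. Since $p_*+\omega/2>c$, cells $*$ and $0$ then exhaust the budget, up to an event of vanishing probability, and $\Gamma=0$. By Cauchy–Schwarz,
$$|E_+\Gamma|\le\eta\{O(1/B)+o(1)\}.$$

**Step 3.** Under $P_-$, we have $\hat\beta_0<1/2$ except with probability $O(B^{-2})+o(1)$. Let $k_j$ count the high outcomes in small cell $j$, and put $Z_{dj}:=(N_{dj}-\lambda)/\sqrt\lambda$. Then
$$p_j-\hat p_j=-\frac{\sqrt\lambda}n(Z_{0j}+Z_{1j}),\qquad\hat\beta_j=\frac12+\frac{k_j}{nN_{1j}}\quad\text{if }N_{1j}\ge1 .$$
For any two small cells, the variables $k_j,Z_{0j},Z_{1j}$ converge jointly to independent Poisson($\theta$) and standard normal variables. This follows from the multinomial characteristic function.

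For fixed $x$ define
$$\tau_x:=\frac12+\frac1{n(\lambda+x\sqrt\lambda)} .$$
With probability tending to one, $a_j(\tau_x)=1(k_j\ge2)+1(k_j=1,\ Z_{1j}<x)$. The $a_j(\tau_x)$ are exchangeable with vanishing covariances, and $E\sum_j|\hat p_j-p_j|\to0$. So the sample mass of small cells above $\tau_x$ converges in probability to
$$\tfrac\omega2\{\Pr(k\ge2)+\Pr(k=1)\Phi(x)\}.$$
This limit is strictly increasing in $x$ and equals $c'\omega$ at $x=0$. Hence, for each $x>0$, except with probability $O(B^{-2})+o(1)$,
$$a_j(\tau_{-x})\le\hat\pi_j\le a_j(\tau_x)\quad\text{for every small cell.}$$

Let $\Gamma_0:=\sum_{j\text{ small}}(p_j-\hat p_j)a_j(\tau_0)$. By Cauchy–Schwarz,
$$E_-|\Gamma-\Gamma_0|\le\eta\{O(\sqrt x)+O(1/B)+o(1)\}.$$
The $Z_{dj}$ are uniformly integrable, so for a standard normal $Z$,
$$E\Gamma_0/\eta\to-\Pr(k=1)\,E[Z1(Z<0)]=\theta e^{-\theta}\phi(0)>0 .$$

Fix $x$ small and $B$ large. Then $E_-\Gamma-E_+\Gamma\gtrsim\eta$. Since $n^{-1/2}=o(\eta)$, equation (13) gives $\rho_n(P_-)-\rho_n(P_+)\gtrsim\sqrt{K/n}$. Lemma 6 completes the proof. ■
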